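\documentclass{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tol}{\mathsf{tol}}
\newcommand{\Pone}[1]{\mathcal{P}^1_{#1}}

\title{GMRES plateaus near resonances:\\ a two-sided residual formula and the critical restart length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Near a resonance, the GMRES residual history of a Helmholtz problem consists of plateaus and drops, which have been interpreted through upper bounds involving harmonic Ritz values. We ask what determines this history. For a matrix with a small Schur block, we express the residual norm at iteration $l$ through the Arnoldi process for that block and GMRES for the exactly deflated matrix. The relative error is at most $(1+\xi)(1+\delta)^l-1$, where $\delta<1$ compares the small block with the rest of the matrix and $\xi$ measures the non-orthogonality of the two invariant subspaces. Neither block needs to be normal. When this error is small, the plateau heights are the GMRES residual norms of the small block, and a plateau can end without any harmonic Ritz value settling near an eigenvalue. For a Hermitian matrix with one eigenvalue tending to zero, a fixed excitation of that mode and a linearly convergent deflated problem, we show that the critical restart length is half the length of the plateau.
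\end{abstract}

\section{Introduction}

Finite element discretizations of the Helmholtz equation
\[
-\Delta u-k^2u=f
\]
lead to large indefinite linear systems, which are commonly solved with GMRES~\cite{SS}. If the wavenumber $k$ is close to a resonance or a quasi-resonance, the matrix has a few small eigenvalues, and the residual stalls one or more times before it reaches the tolerance.

Dolean, Marchand, Modave and Raynaud~\cite{DMMR,DMMR2} studied these plateaus with harmonic Ritz (HR) values. Extending~\cite{VV,Cao}, they bound the residual in such a way that a group of eigenvalues leaves the bound once HR values approximate it. In their experiments, a plateau ends when an HR value reaches a small eigenvalue. They also suggest that restarted GMRES stalls because its cycles are too short for this to happen. An upper bound, however, gives neither the height nor the length of a plateau, and it cannot show that such an approximation is necessary.

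Other analyses of outlying eigenvalues also give upper bounds~\cite{CIKM,SiSz,MGSS,Embree}. Exact expressions for the residual exist~\cite{Ipsen,MDT}, but they involve the whole Krylov matrix or the whole eigendecomposition. Eld\'en and Simoncini~\cite{ES} used a block Schur form to compare GMRES for a nearly singular matrix with GMRES for its well-conditioned part. For symmetric matrices, it is known that a Ritz value can linger between close eigenvalues~\cite{SV}. The closest analogue of our picture comes from random matrix theory. For real analytic weights, Bertola and Lee~\cite{BL} showed by Riemann--Hilbert methods that zeros of orthogonal polynomials enter a newly forming band one at a time, following a microscopic family of orthogonal polynomials.

In this work, we ask whether the whole residual history can be recovered from two simpler problems: the small resonant block, and the system from which this block has been deflated. We show that
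\begin{equation}\label{eq:intro}
\frac1{\|r_l\|^{2}}\approx\sum_j\frac{|\psi_j(0)|^2}{\sigma_j^2+\tau_j(l)^2},
\end{equation}
where $\psi_j$ and $\sigma_j$ are the monic Arnoldi polynomials of the block and their norms, and the $\tau_j(l)$ are GMRES residual norms for the deflated matrix. To our knowledge, no two-sided estimate of this kind was available. Our contributions are:
\begin{itemize}
\item to prove \eqref{eq:intro} for every right-hand side that excites the block, without normality or diagonalizability, and with a dimension-free error that is small when $l\delta$ and $\xi$ are small (the parameters $\delta$ and $\xi$ are defined in Section~\ref{sec:key});
\item to deduce, in this regime, the heights of the plateaus and two-sided iteration counts;
\item to find the trajectories of the small HR values when the block shrinks with a fixed shape, which confirms the interpretation of~\cite{DMMR} for one eigenvalue and shows that it can fail for a cluster;
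\item to prove that half a plateau is the critical restart length, for Hermitian matrices with one small eigenvalue, a fixed excitation and a linearly convergent deflated problem.
\end{itemize}
Section~\ref{sec:gmres} treats full GMRES and Section~\ref{sec:restart} treats restarts. Section~\ref{sec:helm} bounds $\xi$ for Helmholtz matrices, and Section~\ref{sec:ex} gives examples that can be worked out by hand. All statements concern exact arithmetic.

\section{GMRES}\label{sec:gmres}

\subsection{Key ideas}\label{sec:key}

Let $A\in\C^{N\times N}$ be non-singular, let $r_0$ be the initial residual, and let $\Pone{l}$ be the set of polynomials $p$ of degree at most $l$ with $p(0)=1$. The GMRES residual is $r_l=p_l(A)r_0$, where $p_l$ minimizes the Euclidean norm $\|p(A)r_0\|$ over $\Pone{l}$. The HR values are the roots of $p_l$.

Let the orthonormal columns of $Z$ span an invariant subspace of $A$, which in applications belongs to the small eigenvalues. Completing them to an orthonormal basis gives
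\[
A=\begin{pmatrix}C&F\\0&B\end{pmatrix},\qquad r_0=\begin{pmatrix}b_1\\ d\end{pmatrix}.
\]
The deflation projector of~\cite[Section~3]{DMMR} is then $I-AZ(Z^*AZ)^{-1}Z^*=I-ZZ^*$. Deflated GMRES is therefore GMRES for the pair $(B,d)$.

\begin{assumption}\label{ass:gap}
$\|B^{-1}\|\le1$ and $\|C\|\le\delta<1$.
\end{assumption}

Residuals do not change when $A$ is scaled, so this only requires $\|C\|\|B^{-1}\|<1$. The assumption is in force throughout the paper. Set
\begin{equation}\label{eq:X}
X:=\sum_{i\ge0}C^iFB^{-i-1},\qquad \xi:=\|X\|,\qquad c:=b_1-Xd .
\end{equation}
Since $XB-CX=F$, every polynomial $p$ satisfies
\begin{equation}\label{eq:split}
p(A)r_0=T\begin{pmatrix}p(C)c\\p(B)d\end{pmatrix},\qquad
T:=\begin{pmatrix}I&X\\0&I\end{pmatrix},\qquad \|T^{\pm1}-I\|=\xi .
\end{equation}
The spectral projector of the block has norm $(1+\xi^2)^{1/2}$, and it maps $r_0$ to $(c,0)$. If $A$ is normal, then $\xi=0$.

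We assume $c\neq0$. Let $J$ and $n$ be the degrees of the minimal polynomials of $c$ for $C$ and of $d$ for $B$. The spectra of the blocks are disjoint, so GMRES terminates at iteration $J+n$.

The idea is to use one orthogonal family of polynomials for each block. The first is ordered by degree, and the second by the order of vanishing at zero. Their products turn out to be almost orthogonal for both blocks at once.

\subsection{The resonant problem and the deflated problem}

For $0\le j\le J$, let $\psi_j$ be the monic polynomial of degree $j$ that minimizes $\|\psi(C)c\|$. For $j>J$, let $\psi_j(z):=z^{j-J}\psi_J(z)$. Put $\sigma_j:=\|\psi_j(C)c\|$, which vanishes exactly when $j\ge J$. The vectors $\psi_j(C)c$ are mutually orthogonal. The nonzero roots of $\psi_j$ are Ritz values of $C$, so all its roots lie in $|z|\le\delta$.

The GMRES residual norms $h_j$ and polynomials $P_j$ of the pair $(C,c)$ are given by the classical formulas
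\begin{equation}\label{eq:small}
\frac1{h_j^{2}}=\sum_{i=0}^j\frac{|\psi_i(0)|^2}{\sigma_i^2},\qquad
P_j=h_j^2\sum_{i=0}^j\frac{\overline{\psi_i(0)}}{\sigma_i^2}\,\psi_i\qquad(j<J),
\end{equation}
together with $h_J=0$ and $P_J=\psi_J/\psi_J(0)$.

For the deflated problem and $0\le j\le l$, define
\[
\tau_j(l):=\min_{q\in\Pone{l-j}}\|q(B)B^jd\|,
\]
and let $q_j$ be a minimizer of least degree. Put $\tau_j(l):=\infty$ for $j>l$. Thus $\tau_0(l)$ is the residual history of deflated GMRES. We omit $l$ when it is clear.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] The vectors $B^jq_j(B)d$, $0\le j\le l$, are mutually orthogonal, and the roots of $q_j$ have modulus at least $1$.
\item[(b)] $\tau_j(l)\le\tau_{j+1}(l)$, and $\tau_j(l)\le\|B\|^j\tau_0(l-j)$ for $j\le l$.
\item[(c)] $\sigma_{j+1}\le\delta\sigma_j$, and $|\psi_i(0)|\le\delta^{i-j}\sigma_j/h_j$ for $0\le j<i\le J$.
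\end{enumerate}
\end{lemma}

\begin{proof}
(a) By optimality, $B^jq_j(B)d$ is orthogonal to $B^{j+1}f(B)d$ whenever $\deg f<l-j$. This includes $B^iq_i(B)d$ for $i>j$. The bound on the roots is due to Cao~\cite{Cao}, and we recall the argument. Write $q_j=(1-z/\nu)\tilde q$ and $y=\tilde q(B)B^jd$. Since $q_j$ has least degree, $y\ne0$. Moreover $y-By/\nu$ is orthogonal to $By$, so $\|By\|^2/|\nu|\le\|y\|\|By\|\le\|By\|^2$.

(b) Use $q_{j+1}$ as a trial polynomial for $\tau_j(l)$, together with $\|B^{-1}\|\le1$. For the second bound, use the minimizer of $\tau_0(l-j)$.

(c) For $j<J$, let $v_j=\psi_j(C)c/\sigma_j$ and $H_{ij}=v_i^*Cv_j$. The Arnoldi recurrence gives
\begin{equation}\label{eq:arnoldi}
\psi_{j+1}=z\psi_j-\sum_{i\le j}H_{ij}\frac{\sigma_j}{\sigma_i}\psi_i,\qquad
\sum_{i\le j}|H_{ij}|^2+\frac{\sigma_{j+1}^2}{\sigma_j^2}=\|Cv_j\|^2\le\delta^2 .
\end{equation}
This proves the first claim. Let $\pi_j=\sigma_j/h_j$ for $j<J$, and $\pi_J=|\psi_J(0)|$. By \eqref{eq:small},
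\[
\pi_{j+1}^2=|\psi_{j+1}(0)|^2+(\sigma_{j+1}/\sigma_j)^2\pi_j^2 .
\]
Evaluating \eqref{eq:arnoldi} at zero gives $|\psi_{j+1}(0)|^2\le\pi_j^2\sum_{i\le j}|H_{ij}|^2$. Hence $|\psi_{j+1}(0)|\le\pi_{j+1}\le\delta\pi_j$, and the second claim follows.
\end{proof}

\subsection{Convergence results}

Fix $l<J+n$. Then $\omega_j:=(\sigma_j^2+\tau_j(l)^2)^{1/2}$ is positive for $0\le j\le l$. Define
\[
S_l(z):=\Big(\sum_{j=0}^l\frac{|\psi_j(z)|^2}{\omega_j^2}\Big)^{1/2},\qquad
R_l:=\frac1{S_l(0)},\qquad \eps_l:=(1+\xi)(1+\delta)^l-1,
\]
and
\[
\hat p_l:=R_l^2\sum_{j=0}^l\frac{\overline{\psi_j(0)}}{\omega_j^2}\,\psi_j,\qquad
\hat r_l:=R_l^2\sum_{j=0}^l\frac{\overline{\psi_j(0)}}{\omega_j^2}\begin{pmatrix}\psi_j(C)c\\B^jq_j(B)d\end{pmatrix}.
\]
Only the indices $j\le J$ contribute to $R_l$, $\hat p_l$ and $\hat r_l$.

\begin{theorem}[Residual formula]\label{thm:main}
Under Assumption~\ref{ass:gap}, for every $l<J+n$,
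\[
(1-\eps_l)R_l\le\|r_l\|\le(1+\eps_l)R_l .
\]
If $\eps_l\le1/10$, then also
\[
\|r_l-\hat r_l\|\le4\eps_lR_l,\qquad |p_l(z)-\hat p_l(z)|\le4\eps_lR_lS_l(z)\quad\text{for }|z|\le\delta .
\]
\end{theorem}

\begin{proof}
Write $\eps=\eps_l$ and $\eta=(1+\delta)^l-1$. For $t\in\C^{l+1}$, the polynomial
\[
f_t:=\sum_{j=0}^l\frac{t_j}{\omega_j}\,\psi_jq_j
\]
has degree at most $l$. Let $x_j=\psi_j(C)c/\omega_j$ and $y_j=B^jq_j(B)d/\omega_j$. Each of these two families is orthogonal, and $\|x_j\|^2+\|y_j\|^2=1$. Thus $W_0t:=(\sum t_jx_j,\sum t_jy_j)$ is an isometry.

Expand $q_j(z)=\sum_i\alpha_{ji}z^i$ and $z^{-j}\psi_j(z)=\sum_i\beta_{ji}z^{-i}$. We have $\alpha_{j0}=\beta_{j0}=1$, and the location of the roots gives $|\alpha_{ji}|\le\binom li$ and $|\beta_{ji}|\le\binom li\delta^i$. Now
\[
f_t(C)c-\sum_jt_jx_j=\sum_{i\ge1}C^i\sum_j\alpha_{ji}t_jx_j,\qquad
f_t(B)d-\sum_jt_jy_j=\sum_{i\ge1}B^{-i}\sum_j\beta_{ji}t_jy_j .
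\]
By orthogonality, these vectors have norms at most $\eta\|\sum t_jx_j\|$ and $\eta\|\sum t_jy_j\|$. With \eqref{eq:split}, the map $Wt:=f_t(A)r_0$ therefore satisfies
\begin{equation}\label{eq:W}
\|W-W_0\|\le\eta+\xi(1+\eta)=\eps .
\end{equation}

Let $\phi_j=\overline{\psi_j(0)}/\omega_j$, so that $f_t(0)=\phi^*t$ and $\|\phi\|=1/R_l$. The shortest vector with $\phi^*t=1$ is $\hat t=R_l^2\phi$, of norm $R_l$. Hence $\|r_l\|\le\|W\hat t\|\le(1+\eps)R_l$.

The lower bound is trivial if $\eps\ge1$. Otherwise $W$ is injective, so every polynomial of degree at most $l$ is of the form $f_t$. In particular $p_l=f_t$ with $\phi^*t=1$, and $\|r_l\|\ge(1-\eps)\|t\|\ge(1-\eps)R_l$.

Finally, let $\eps\le1/10$. Then $\|t\|\le1.25R_l$ and $\|I-W^*W\|\le2.1\eps$. The vector $e=t-\hat t$ satisfies $\phi^*e=0$. It is therefore orthogonal to $\hat t$, and $We$ is orthogonal to $Wt$ by the optimality of $p_l$. This gives
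\[
\|e\|^2=\langle t,e\rangle=\langle(I-W^*W)t,e\rangle\le2.1\eps\|t\|\|e\|,
\]
so that $\eps\|t\|+\|e\|\le4\eps R_l$. The last two bounds follow from
\[
r_l-\hat r_l=(W-W_0)t+W_0e,\qquad
p_l(z)-\hat p_l(z)=\sum_j\big(t_j(q_j(z)-1)+e_j\big)\frac{\psi_j(z)}{\omega_j},
\]
since $|q_j(z)-1|\le\eta\le\eps$ for $|z|\le\delta$.
\end{proof}

\paragraph{Interpretation}
Compare $R_l^{-2}$ with \eqref{eq:small}. The $j$th term of the small GMRES problem is switched on when the deflated residual $\tau_j(l)$ falls to the level $\sigma_j$. These levels decrease by a factor $\delta$ or less from one index to the next. Full GMRES thus carries out GMRES on the resonant block slowly, one step per plateau, at a pace set by the deflated problem.

\begin{remark}[Link with Campbell et al.]
Keeping only the term $j=J$ gives $\|r_l\|\le(1+\eps_l)\tau_J(l)/|\psi_J(0)|$. This is a bound of the type obtained in~\cite{CIKM} by placing a root at each outlier. The other terms describe the intermediate plateaus and make the estimate two-sided.
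\end{remark}

\begin{remark}[Sharpness]
Take $F=0$, $C=(\mp\delta)$, and a diagonal $B$ with $l$ distinct eigenvalues $z_i\ge1$. Multiply $d=(1,\dots,1)$ by a factor tending to infinity. Then $\tau_0(l)=0$ and $\tau_1(l)\to\infty$, so $R_l\to|c|$, while $p_l\to\prod(1-z/z_i)$. Letting $z_i\to1$, the ratio $\|r_l\|/R_l$ approaches $(1\pm\delta)^l$. For $\xi=0$, the upper bound is therefore sharp, and the lower bound is sharp to first order in $l\delta$.
\end{remark}

The lower bound of Theorem~\ref{thm:main} is empty when $\eps_l\ge1$. The next one needs no smallness condition.

\begin{theorem}[Lower bound at every iteration]\label{thm:global}
Under Assumption~\ref{ass:gap}, for every $l<J+n$,
\[
\|r_l\|\ge(1+\xi)^{-1}(1-\sqrt\delta)^{2l}R_l .
\]
\end{theorem}

\begin{proof}
Write a nonzero multiple of $p_l$ as $f=gq$. Here $g$ is monic of degree $j$ with its roots in $|z|\le\sqrt\delta$, and $q\in\Pone{l-j}$ has its roots outside that disk. Estimating each linear factor gives
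\[
\|f(C)c\|\ge(1-\sqrt\delta)^{l}\|g(C)c\|,\qquad \|f(B)d\|\ge(1-\sqrt\delta)^{j}\tau_j .
\]
By \eqref{eq:arnoldi} and Lemma~\ref{lem:basic}(c), multiplication by $z$ acts in the basis $(\psi_i)$ as a shift plus an upper triangular matrix. The entries of its $i$th superdiagonal ($i\ge0$) are bounded by $\delta^{i+1}$. For $|\nu|\le\sqrt\delta$, multiplication by $z-\nu$ therefore has norm at most
\[
1+\sqrt\delta+\frac{\delta}{1-\delta}\le\frac1{1-\sqrt\delta}
\]
on coefficient vectors. Hence $g=\sum_{i\le j}t_i\psi_i$ with $\|t\|\le(1-\sqrt\delta)^{-j}$. Since $\tau_i\le\tau_j$ for $i\le j$,
\[
\sum_{i\le j}|t_i|^2\omega_i^2\le\|g(C)c\|^2+\|t\|^2\tau_j^2\le(1-\sqrt\delta)^{-4l}\big(\|f(C)c\|^2+\|f(B)d\|^2\big).
\]
By the Cauchy--Schwarz inequality, the left-hand side is at least $R_l^2|g(0)|^2=R_l^2|f(0)|^2$. By \eqref{eq:split}, the last parenthesis is at most $(1+\xi)^2|f(0)|^2\|r_l\|^2$.
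\end{proof}

\subsection{Plateaus and iteration counts}

\begin{corollary}[Plateaus]\label{cor:plateau}
Let $0\le j<J$ and $0<t\le1$. At every iteration with $\delta\sigma_j/t\le\tau_j(l)\le t\sigma_j$,
\[
(1-\eps_l)\Big(1+\frac{t^2}{1-\delta^2}\Big)^{-1/2}\le\frac{\|r_l\|}{h_j}\le(1+\eps_l)(1+t^2)^{1/2}.
\]
\end{corollary}

\begin{proof}
The hypothesis implies $j\le l<j+n$. For $i\le j$ we have $\tau_i\le t\sigma_j\le t\sigma_i$, so these terms of $R_l^{-2}$ add up to between $h_j^{-2}/(1+t^2)$ and $h_j^{-2}$. By Lemma~\ref{lem:basic}(b,c), the other terms satisfy
\begin{equation}\label{eq:tail}
\sum_{i>j}\frac{|\psi_i(0)|^2}{\omega_i^2}\le\frac{\delta^2}{1-\delta^2}\,\frac{\sigma_j^2}{h_j^2\tau_j^2}.
\end{equation}
The right-hand side is at most $t^2h_j^{-2}/(1-\delta^2)$. Apply Theorem~\ref{thm:main}.
\end{proof}

\begin{corollary}[Iteration counts]\label{cor:count}
Let $1\le j\le J$, $2h_j\le\tol\le h_{j-1}/2$ and $D_j:=|\psi_j(0)|$. For $l\ge j$ with $\eps_l\le1/10$,
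\[
\tau_0(l)\ge2D_j\tol\ \Longrightarrow\ \|r_l\|>\tol,\qquad
\tau_0(l-j)\le\frac{D_j\tol}{2\|B\|^j}\ \Longrightarrow\ \|r_l\|\le\tol .
\]
\end{corollary}

\begin{proof}
We have $\delta\le1/10$. If $j<J$, then $\sigma_j^2/D_j^2=(h_j^{-2}-h_{j-1}^{-2})^{-1}\le\frac4{15}\tol^2$, and this bound is trivial for $j=J$.

In the first case, $l<n$ and $\tau_j\ge2D_j\tol$. The terms $i<j$ of $R_l^{-2}$ add up to at most $\tol^{-2}/4$, and the term $j$ obeys the same bound. If $j<J$, then $\sigma_j^2/h_j^2=D_j^2+\sigma_j^2/h_{j-1}^2\le\frac{16}{15}D_j^2$, so \eqref{eq:tail} is at most $0.003\,\tol^{-2}$. Hence $\|r_l\|\ge0.9R_l>\tol$.

In the second case, we may assume $l<J+n$. Since $\tau_j\le D_j\tol/2$, the term $j$ alone gives $R_l^2\le(\frac4{15}+\frac14)\tol^2$. Hence $\|r_l\|\le1.1R_l\le\tol$.
\end{proof}

\paragraph{Interpretation}
As long as $\eps_l$ is small, the residual stays near $h_j$ for the time that the deflated problem needs to gain a factor of about $\delta$. Reaching $\tol$ costs as much as solving the deflated problem to a tolerance of about $D_j\tol$. The number $D_j$ is the modulus of the product of the $j$ Ritz values of the block. For a tolerance below all the plateaus and a cyclic vector $c$, it equals $|\det C|$.

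\subsection{Harmonic Ritz values}

We now let the block shrink while its shape stays fixed.

\begin{assumption}\label{ass:limit}
We consider a sequence of problems with $C=sC_0$ and $s\to0^+$. The matrix $C_0$ and the vector $c$ are fixed, $\|d\|$ is bounded, and $\xi\to0$. The dimension and the blocks $B$ and $F$ may vary.
\end{assumption}

A superscript $0$ refers to the pair $(C_0,c)$. Thus $P_j(sw)=P_j^0(w)$, and $h_j$ does not depend on $s$. For $1\le j\le J$, put
\[
\gamma_j^2:=\sigma_j^2+|\psi_j(0)|^2h_{j-1}^2,\qquad \theta_j(l):=\frac{\gamma_j^2}{\gamma_j^2+\tau_j(l)^2}\in[0,1].
\]

\begin{theorem}[Trajectories of the HR values]\label{thm:HR}
Under Assumption~\ref{ass:limit}, let $l=l(s)<J+n$ satisfy $ls\to0$. Then, locally uniformly in $w\in\C$,
\begin{align*}
p_l(sw)&=1+\sum_{j=1}^J\theta_j(l)\big(P_j^0(w)-P_{j-1}^0(w)\big)+o(1),\\
\|r_l\|^2&=\tau_0(l)^2+\sum_{j=1}^J\big(1-\theta_j(l)\big)\big(h_{j-1}^2-h_j^2\big)+o(1).
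\end{align*}
Along any subsequence on which all the $\theta_i$ converge, $p_l(s\,\cdot)$ tends to $(1-\theta)P^0_{j-1}+\theta P^0_j$ for some $j$ and some $\theta\in[0,1]$. The HR values divided by $s$ then tend to the roots of this polynomial, with multiplicity, or to infinity.
\end{theorem}

\begin{proof}
Fix $w_0\ge\|C_0\|$ and take $\delta=w_0s$, so that $\eps_l\to0$. We have $\psi_j(sw)=s^j\psi_j^0(w)$, $\sigma_j=s^j\sigma_j^0$ and $\gamma_j=s^j\gamma_j^0$, with $\gamma_j^0>0$. Put $\chi_j=\tau_j(l)/s^j$.

We first check that $R_lS_l(sw)$ is bounded for $|w|\le w_0$. The number $R_l\le\omega_0$ is bounded, and so are the terms $j<J$ of $S_l(sw)^2$. The terms $j\ge J$, if any, add up to at most $|\psi_J^0(w)|^2\chi_J^{-2}/(1-\delta^2)$, while $R_l\le\chi_J/|\psi_J^0(0)|$. By Theorem~\ref{thm:main}, we may therefore replace $p_l$ by $\hat p_l$ and $\|r_l\|$ by $R_l$.

It suffices to argue along a subsequence on which $\chi_0,\dots,\chi_J$ converge in $[0,\infty]$. Let $j$ be the largest index with a finite limit, which exists because $\chi_0\le\|d\|$. Since $\chi_i\le s\chi_{i+1}$, we have $\chi_i\to0$ for $i<j$. Thus $\theta_i\to1$ for $i<j$, and $\theta_i\to0$ for $i>j$.

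If $j=0$, then $\hat p_l(sw)\to1$ and $R_l^2=h_0^2+\tau_0^2+o(1)$, as claimed. If $j\ge1$, then $\tau_0\to0$. From \eqref{eq:small}, or directly if $j=J$, we obtain
\[
\overline{\psi_j(0)}\,\psi_j=h_{j-1}^{-2}\big(\gamma_j^2P_j-\sigma_j^2P_{j-1}\big),\qquad \gamma_j^2h_j^2=\sigma_j^2h_{j-1}^2 .
\]
The terms $i<j$ of $R_l^{-2}\hat p_l(sw)$ tend to $h_{j-1}^{-2}P_{j-1}^0(w)$, and the terms $i>j$ tend to zero. Adding the term $j$ gives
\[
R_l^{-2}\hat p_l(sw)=\frac{\tau_j^2P^0_{j-1}(w)+\gamma_j^2P_j^0(w)}{h_{j-1}^2(\sigma_j^2+\tau_j^2)}+o(1).
\]
At $w=0$ the fraction is at least $h_{j-1}^{-2}$, and inverting it gives $R_l^2=(1-\theta_j)h_{j-1}^2+\theta_jh_j^2+o(1)$. Dividing gives the formula for $\hat p_l$. The last statement follows from Hurwitz's theorem.
\end{proof}

\paragraph{Interpretation}
On the $j$th plateau, the small HR values are those of step $j$ of GMRES for $(C,c)$. During a drop, they follow the roots of a convex combination of two consecutive polynomials.

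For a single eigenvalue $\lambda$, and once $\tau_0(l)\to0$, the HR value $\nu$ of least modulus satisfies
\begin{equation}\label{eq:law}
1-\frac\lambda\nu=\frac{\|r_l\|^2}{|c|^2}+o(1).
\end{equation}
It approaches $\lambda$ along the ray through $\lambda$, and the plateau ends if and only if it arrives. This is a converse to the sufficient condition of~\cite{DMMR}. Section~\ref{sec:ex} shows that there is no such converse for the intermediate plateaus of a cluster.

\section{Restarted GMRES}\label{sec:restart}

To compare restart lengths with plateau lengths, we prescribe the speed of the deflated problem.

\begin{assumption}\label{ass:linear}
In addition to Assumption~\ref{ass:limit}, the norm $u:=\|d\|>0$ is fixed, and there are constants $\kappa>1$ and $\rho,a\in(0,1)$ such that $\|B\|\le\kappa$ and
\[
\tau_0(l)\ge a\rho^lu,\qquad \min_{q\in\Pone l}\|q(B)\|\le\rho^l/a\qquad\text{for all } l\le(J+1)L,
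\]
where $L:=\log(1/s)/\log(1/\rho)$.
\end{assumption}

An example is given in Section~\ref{sec:ex}. By Lemma~\ref{lem:basic}(b), $\tau_j(l)$ is then comparable to $\rho^l$ for $j\le l\le(J+1)L$, while $\gamma_j$ is comparable to $s^j=\rho^{jL}$. By Theorem~\ref{thm:HR}, the $j$th step of the small problem takes place at iteration $jL+O(1)$.

For one eigenvalue, full GMRES thus has a plateau of length $L+O(1)$, and one might expect GMRES$(m)$ to need $m\ge L$. Let $r^{(i)}$ be its residual after $i$ cycles, and let $\varrho_i:=\|r^{(i+1)}\|/\|r^{(i)}\|$.

\begin{theorem}[Critical restart length]\label{thm:restart}
Let $A$ be Hermitian, with $C=(\lambda)$, $s=|\lambda|\to0$ and $|c|=1$. Suppose that Assumption~\ref{ass:linear} holds, let $m=m(s)\le L$, and put $\mu:=a^2\rho/\kappa$. For every fixed $i\ge0$:
\begin{enumerate}
\item[(a)] If $m-L/2\to-\infty$, then $\liminf\|r^{(i)}\|\ge1$.
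\item[(b)] If $m-L/2\to+\infty$, then $\limsup\varrho_i\le(1+\mu^2u^2)^{-1/2}$.
\item[(c)] If $m-L/2\to+\infty$ and $L-m\to+\infty$, then the HR values $\nu$ formed during the cycle from $r^{(i)}$ to $r^{(i+1)}$ satisfy $\liminf\min|\nu/\lambda|\ge1+u^{-2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Here $F=0$ and $\xi=0$. Take $\delta=|\lambda|=\rho^L$, so that $\eps_l=O(l\delta)=o(1)$ for $l\le2L$. We have $\psi_0=1$, $\psi_1=z-\lambda$ and $\sigma_1=0$.

\emph{Step 1: orthogonality.} The residual $r^{(i+1)}$ is orthogonal to $Af(A)r^{(i)}$ whenever $\deg f<m$. Since $A$ is Hermitian, this is equivalent to
\begin{equation}\label{eq:orth}
\langle Af(A)r^{(i+1)},r^{(i)}\rangle=0\qquad\text{for }\deg f<m .
\end{equation}
It follows that $\langle r^{(i+2)},r^{(i)}\rangle=\langle r^{(i+1)},r^{(i)}\rangle=\|r^{(i+1)}\|^2$, and hence $\varrho_i\le\varrho_{i+1}$. This monotonicity is due to Vecharynski and Langou~\cite{VL}.

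\emph{Step 2: proof of (a).} If $l-L\to-\infty$, then $R_l^{-2}\le1+\delta^2/(a\rho^lu)^2\to1$, so the residual of full GMRES satisfies $\|r_l\|\ge1-o(1)$. Also $\|r^{(i)}\|\ge\|r_{im}\|$. Passing to subsequences, we may assume that $m$ is constant or tends to infinity. If $m$ is constant, take $l=im$. If $m\to\infty$, taking $l=2m$ gives $\|r^{(2)}\|\ge1-o(1)$, whereas
\[
\|r^{(1)}\|\le(1+\eps_m)\big(1+\tau_0(m)^2\big)^{1/2}=1+o(1).
\]
Thus $\varrho_1\to1$, and Step 1 gives $\varrho_i\to1$ for all $i\ge1$.

\emph{Step 3: one cycle in case (b).} Put $\rho_*=\kappa\rho^{m-1}/a$. The hypotheses give
\begin{equation}\label{eq:regime}
\delta\le\rho_*,\qquad \rho_*^2/\delta\to0,\qquad m\rho_*\to0 .
\end{equation}
Write $r^{(i)}=(c_i,d_i)$, and define
\[
u_i=\frac{\|d_i\|}{|c_i|},\qquad g_i=\min_{q\in\Pone{m-1}}\frac{\|Bq(B)d_i\|}{\|d_i\|},\qquad x_i=\frac{\delta}{g_iu_i}.
\]
Assumption~\ref{ass:linear} gives $g_i\le\rho_*$, and Lemma~\ref{lem:basic}(b) gives $g_0\ge a\rho^m=\mu\rho_*$. We prove by induction on $i$ that
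\begin{equation}\label{eq:ind}
g_i\ge(\mu-o(1))\rho_*,\qquad u_i=O(1),\qquad 1/u_i=O(\rho_*/\delta).
\end{equation}
This holds for $i=0$. If it holds for $i$, then $x_i=O(1)$ and $1/x_i=O(\rho_*/\delta)$.

Apply Theorem~\ref{thm:main} with $l=m$ and initial residual $r^{(i)}/c_i$. For this problem $\tau_1=g_iu_i>0$, so that $m<J+n$, and $\tau_0\le\tau_1=O(\rho_*)$. By \eqref{eq:regime}, both $\tau_0$ and $\eps_m=O(m\delta)$ are $o(x_i)$. Moreover $R_m^{-2}=(1+o(1))(1+x_i^2)$, which stays between positive constants. By Lemma~\ref{lem:basic}(a), the two components of $\hat r_m$ have norms
\[
R_m^2/\omega_0^2=(1+o(1))R_m^2,\qquad R_m^2\big(\tau_0^2/\omega_0^4+x_i^2\big)^{1/2}=(1+o(1))R_m^2x_i .
\]
The error $4\eps_mR_m$ is negligible compared with both. Therefore $u_{i+1}=(1+o(1))x_i$, and
\begin{equation}\label{eq:cycle}
g_iu_iu_{i+1}=(1+o(1))\delta,\qquad \varrho_i^{-2}=(1+o(1))(1+u_i^2)(1+u_{i+1}^2).
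\end{equation}

Next, let $f$ be a minimizer of least degree in the definition of $g_{i+1}$. By Lemma~\ref{lem:basic}(a), $|f(\lambda)|\ge(1-\delta)^m$. Splitting \eqref{eq:orth} into its two components gives
\[
\delta(1-\delta)^m|c_{i+1}||c_i|\le|\langle Bf(B)d_{i+1},d_i\rangle|\le g_{i+1}\|d_{i+1}\|\|d_i\| .
\]
Comparing with \eqref{eq:cycle}, we obtain
\begin{equation}\label{eq:mono}
g_{i+1}\ge(1-o(1))g_i .
\end{equation}
This proves \eqref{eq:ind} for $i+1$.

\emph{Step 4: proof of (b) and (c).} By \eqref{eq:cycle}, $u_{i+2}=(1+o(1))u_ig_i/g_{i+1}$. For $i\ge1$, it follows that
\[
\frac{u_{2i}}u=(1+o(1))\prod_{j=0}^{i-1}\frac{g_{2j}}{g_{2j+1}}=(1+o(1))\frac{g_0}{g_{2i-1}}\prod_{j=1}^{i-1}\frac{g_{2j}}{g_{2j-1}} .
\]
By \eqref{eq:mono}, the first expression is at most $1+o(1)$ and the second is at least $\mu-o(1)$. One of the indices $i$ and $i+1$ in \eqref{eq:cycle} is even, which proves (b).

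If also $L-m\to\infty$, then $u_{2i+1}=O(\delta/\rho_*)\to0$. Hence $\limsup x_i\le u$ for every $i$. At each iteration $l\le m$ of the cycle, we have $\theta_1(l)\le\theta_1(m)=x_i^2/(1+x_i^2)$. Theorem~\ref{thm:HR}, applied separately for each sign of $\lambda$, gives $p_l(\lambda w)=1-\theta_1(l)w+o(1)$ locally uniformly. This proves (c).
\end{proof}

\paragraph{Interpretation}
Suppose that $m/L$ tends to a limit in $(1/2,1)$. The first cycle leaves the resonant component almost unchanged, and reduces the rest of the residual to a size of order $\delta/\rho^m$. The second cycle starts from this smaller vector, so its $\tau_1$ is of order $\delta$. That is just enough to remove a fixed fraction of the resonant component. The pattern then repeats.

Any fixed tolerance is thus reached in a number of cycles that stays bounded as $\lambda\to0$, although no HR value converges to $\lambda$. Below $L/2$, the number of cycles needed to get strictly below the plateau tends to infinity.

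\begin{remark}[Link with earlier work on restarts]
The tendency of restarted residuals to alternate between two directions is known; see~\cite{BJM,VL} and, for limits over many cycles, \cite{CST}. Theorem~\ref{thm:restart} concerns a different limit, in which the matrix becomes singular.

The factor $1/2$ cannot be seen by any bound that is uniform in the right-hand side. Indeed, if $L-m\to\infty$, we can rescale $d$ so that $u\to0$ and $\delta/(\rho^mu)\to0$. Theorem~\ref{thm:main} then gives $\varrho_0\to1$, and by Step 1 the later cycles are no faster.
\end{remark}

\section{Helmholtz problem}\label{sec:helm}

With the sign convention of~\cite{DMMR}, the finite element matrix is $A=K-k^2M+\mathrm{i}kM_{\mathrm R}$. The stiffness matrix $K$, the mass matrix $M$ and the Robin boundary mass matrix $M_{\mathrm R}$ are real, symmetric and positive semidefinite.

In a closed cavity, $M_{\mathrm R}=0$ and $\xi=0$. One can then take for $\delta$ the ratio between the largest modulus of a deflated eigenvalue and the smallest modulus of a remaining one. With a Robin boundary, $A$ is in general non-normal, but its numerical range lies in the upper half-plane. This forces $\xi$ to be small. The following estimate is a block form of the classical bound on the overlap of decaying states~\cite{LW}.

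\begin{proposition}\label{prop:half}
Suppose that Assumption~\ref{ass:gap} holds, and that the numerical range of $A$ lies in a closed half-plane whose boundary contains zero. Then
\[
\xi\le\frac{2\sqrt\delta}{1-\delta},
\]
and this bound is sharp. In particular, the spectral projector of the block has norm at most $(1+\delta)/(1-\delta)$.
\end{proposition}

\begin{proof}
Multiplying $A$ by a unimodular scalar does not change $X$, so we may assume that $A+A^*$ is positive semidefinite. The Cauchy--Schwarz inequality for this form, applied to $(x,0)$ and $(0,y)$, gives
\[
|x^*Fy|^2\le4\operatorname{Re}(x^*Cx)\operatorname{Re}(y^*By)\le4\delta\|x\|^2\|By\|^2 .
\]
Hence $\|FB^{-1}\|\le2\sqrt\delta$, and we sum the series \eqref{eq:X}. Equality holds for the scalar blocks $C=\delta$, $F=2\sqrt\delta$ and $B=1$.
\end{proof}

For these matrices, Theorem~\ref{thm:main} holds with $\eps_l=O(l\delta+\sqrt\delta)$ as $l\delta\to0$, however non-normal $B$ may be.

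Perfectly matched layers need not give the half-plane property. Theorem~\ref{thm:main} still applies under Assumption~\ref{ass:gap}, but $\xi$ must be evaluated. For a $1\times1$ block, $(1+\xi^2)^{1/2}$ is the condition number of the eigenvalue. It is reported in~\cite[Section~5]{DMMR} to be close to $1$ for the physical modes of an open cavity.

\section{Examples}\label{sec:ex}

\subsection*{A linearly convergent deflated problem}

Let $B$ be diagonal, with the $n>(J+1)L$ Chebyshev nodes of $[1,\kappa]$ as eigenvalues, and let the entries of $d$ be equal. Discrete orthogonality of the Chebyshev polynomials $T_i$ gives
\[
\frac{u^2}{\tau_0(l)^2}=1+2\sum_{i=1}^lT_i\Big(\frac{\kappa+1}{\kappa-1}\Big)^2\le\frac{2\rho^{-2l}}{1-\rho^2}\quad(l<n),\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
\]
The usual Chebyshev bound gives $\min_q\|q(B)\|\le2\rho^l$. Assumption~\ref{ass:linear} therefore holds for a small enough constant $a$. We use this $B$, with $F=0$, in the next example.

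\subsection*{Drops that capture no eigenvalue}

Take $C_0=\operatorname{diag}(1,3)$ and $c=(1,1)$. Then $P_1^0(w)=1-2w/5$ and $h_1^2=h_0^2/5$. The residual drops near iteration $L$. For about $L$ further iterations, the only small HR value stays near $5s/2$, whereas the small eigenvalues are $s$ and $3s$.

There can be any number of such drops, of any depth. For $\alpha>1$, let $C_0$ be diagonal with entries $\alpha+e^{2\pi\mathrm{i}j/J}$, $1\le j\le J$, and let $c=J^{-1/2}(1,\dots,1)$. For $j<J$, we have $\psi_j^0=(w-\alpha)^j$ and $\sigma_j^0=1$, so
\[
h_j^{-2}=\sum_{i=0}^j\alpha^{2i},\qquad P_j^0(w)=h_j^2\sum_{i=0}^j\big(\alpha(\alpha-w)\big)^i .
\]
Each of the first $J-1$ drops reduces the residual by a factor greater than $\alpha$. On the plateaus that follow them, the small HR values lie asymptotically on $|z-\alpha s|=s/\alpha$, while the small eigenvalues lie on $|z-\alpha s|=s$. The matrix $A$ in this example is normal.

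If $C_0$ may be non-normal, the heights are unrelated to the eigenvalues. By~\cite{GPS}, any $h_0\ge\dots\ge h_{J-1}>0$ are the GMRES residual norms of some pair $(C_0,c)$ with any prescribed $J$ nonzero eigenvalues. Theorem~\ref{thm:HR} turns these norms into plateau heights.

\subsection*{A mode that the source does not excite}

In~\cite[Section~4]{DMMR}, the iteration count also peaks at resonances that the source does not excite. Corollary~\ref{cor:count} gives a mechanism for this, even when the orthogonality is exact.

Let $A_0=K-k_0^2M$ have a one-dimensional kernel, spanned by a unit vector $v$, and let $v^*r_0=0$. For $A=A_0-tM$ with $t=k^2-k_0^2$, first-order perturbation theory gives
\[
\lambda=-t\,v^*Mv+O(t^2),\qquad c=t\,v^*MA_0^\dagger r_0+O(t^2),
\]
where $A_0^\dagger$ is the pseudoinverse. The solution stays bounded as $t\to0$. However, $c$ is of exact order $t$ whenever $v^*MA_0^\dagger r_0\neq0$, which can happen because $K$ and $M$ need not commute.

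After scaling $A$, apply Corollary~\ref{cor:count} with $j=J=1$. As long as $|c|\ge2\tol$ and $\eps_l\le1/10$, the deflated problem must reach a tolerance of about $|\lambda|\tol$. This level does not involve $c$, so the delay is the same as for a fully excited mode.

\section{Conclusion}

We have expressed the GMRES residual near a resonance through the resonant block and the deflated problem. When $l\delta$ and $\xi$ are small, the findings are as follows:
\begin{itemize}
\item The heights of the plateaus come from GMRES on the block, and their lengths from the speed of deflated GMRES.
\item For a block that shrinks with a fixed shape, the small HR values reproduce those of the block. Capturing an eigenvalue is necessary to end the plateau of a single mode, but not an intermediate plateau of a cluster.
\item In the Hermitian setting of Theorem~\ref{thm:restart}, the critical restart length is half a plateau.
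\end{itemize}

The formula is accurate a priori only when $\eps_l$ is small. For a moderate separation, such as the value $\delta\approx0.1$ of the cavity benchmark in~\cite{DMMR}, our bounds hold but are not tight, and we have not tested the formula numerically there. Other open questions are the window $m=L/2+O(1)$ and the restart threshold for clusters and for non-Hermitian matrices.

\begin{thebibliography}{99}
\bibitem{BJM} A.~H. Baker, E.~R. Jessup and T.~Manteuffel, \emph{A technique for accelerating the convergence of restarted GMRES}, SIAM J. Matrix Anal. Appl., 26 (2005).
\bibitem{BL} M.~Bertola and S.~Y. Lee, \emph{First colonization of a spectral outpost in random matrix theory}, arXiv:0711.3625.
\bibitem{CIKM} S.~L. Campbell, I.~C.~F. Ipsen, C.~T. Kelley and C.~D. Meyer, \emph{GMRES and the minimal polynomial}, BIT, 36 (1996), pp.~664--675.
\bibitem{Cao} Z.-H. Cao, \emph{A note on the convergence behavior of GMRES}, Appl. Numer. Math., 25 (1997), pp.~13--20.
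\bibitem{CST} M.~J. Colbrook, G.~Stepaniants and A.~Townsend, \emph{A complete resolution of Forsythe's conjecture: consequences for restarted Krylov methods and discrete dynamics}, arXiv:2609.04659.
\bibitem{DMMR} V.~Dolean, P.~Marchand, A.~Modave and T.~Raynaud, \emph{Convergence analysis of GMRES applied to Helmholtz problems near resonances}, arXiv:2505.16345.
\bibitem{DMMR2} V.~Dolean, P.~Marchand, A.~Modave and T.~Raynaud, \emph{Preconditioning of GMRES for Helmholtz problems with quasimodes}, arXiv:2511.04512.
\bibitem{ES} L.~Eld\'en and V.~Simoncini, \emph{Solving ill-posed linear systems with GMRES and a singular preconditioner}, SIAM J. Matrix Anal. Appl., 33 (2012).
\bibitem{Embree} M.~Embree, \emph{How descriptive are GMRES convergence bounds?}, arXiv:2209.01231.
\bibitem{GPS} A.~Greenbaum, V.~Pt\'ak and Z.~Strako\v{s}, \emph{Any nonincreasing convergence curve is possible for GMRES}, SIAM J. Matrix Anal. Appl., 17 (1996).
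\bibitem{Ipsen} I.~C.~F. Ipsen, \emph{Expressions and bounds for the GMRES residual}, BIT, 40 (2000).
\bibitem{LW} T.~D. Lee and L.~Wolfenstein, \emph{Analysis of CP-noninvariant interactions and the $K_1^0$, $K_2^0$ system}, Phys. Rev., 138 (1965).
\bibitem{MGSS} P.~Marchand, J.~Galkowski, E.~A. Spence and A.~Spence, \emph{Applying GMRES to the Helmholtz equation with strong trapping: how does the number of iterations depend on the frequency?}, Adv. Comput. Math., 48 (2022), article 37.
\bibitem{MDT} G.~Meurant and J.~Duintjer Tebbens, \emph{The role eigenvalues play in forming GMRES residual norms with non-normal matrices}, Numer. Algorithms, 68 (2015).
\bibitem{SS} Y.~Saad and M.~H. Schultz, \emph{GMRES: a generalized minimal residual algorithm for solving nonsymmetric linear systems}, SIAM J. Sci. Stat. Comput., 7 (1986), pp.~856--869.
\bibitem{SiSz} V.~Simoncini and D.~B. Szyld, \emph{On the occurrence of superlinear convergence of exact and inexact Krylov subspace methods}, SIAM Rev., 47 (2005), pp.~247--272.
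\bibitem{SV} A.~van der Sluis and H.~A. van der Vorst, \emph{The convergence behavior of Ritz values in the presence of close eigenvalues}, Linear Algebra Appl., 88/89 (1987).
\bibitem{VV} H.~A. van der Vorst and C.~Vuik, \emph{The superlinear convergence behaviour of GMRES}, J. Comput. Appl. Math., 48 (1993), pp.~327--341.
\bibitem{VL} E.~Vecharynski and J.~Langou, \emph{The cycle-convergence of restarted GMRES for normal matrices is sublinear}, SIAM J. Sci. Comput., 32 (2010); arXiv:0806.3260.
\end{thebibliography}

\end{document}
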